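# The capacity region of the two-user Gaussian interference channel with many antennas and a weak cross link is not computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user vector Gaussian interference channel in which each cross-channel matrix is a fixed multiple of the direct matrix of the same transmitter. Suppose that at least one of the two cross gains lies strictly between 0 and 1, and that the number of antennas is fixed at any value above an absolute constant. It is shown that no algorithm then computes the capacity region, to a prescribed accuracy, from rational channel matrices and powers. For all other rational cross gains the region is known and computable. The proof rests on a new converse, valid for arbitrary codes, which is derived from the Hessian formula behind the multivariate form of Costa's entropy power inequality. In a regime of low and very unequal powers, this converse forces the two users into nearly orthogonal subspaces. The theorem does not cover the scalar channel or the unweighted sum capacity.

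## I. Introduction

We consider the two-user Gaussian interference channel with $k$ real antennas at each terminal,

$$Y_1=H_1X_1+\sqrt{a_2}\,H_2X_2+W_1,\qquad Y_2=\sqrt{a_1}\,H_1X_1+H_2X_2+W_2. \tag{1}$$

Here $H_1,H_2\in\mathbb R^{k\times k}$, the cross gains $a_1,a_2$ are nonnegative, and the noises are standard Gaussian and independent over time. Transmitter $i$ sends an independent message to receiver $i$, using codewords of length $n$ and energy at most $nP_i$. For $k=1$ this is the standard form of the Gaussian interference channel, and for $a_2=0$ it is the one-sided, or Z, channel.

The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. It is determined by the weighted sum capacities

$$C_\mu=\max\{\mu R_1+(1-\mu)R_2\},\qquad 0\le\mu\le1,$$

where the maximum is over the region. Rates are measured in nats.

### A. Costa's inequality and the interference channel

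The capacity region is known under strong interference, through the work of Han and Kobayashi [1] and Sato [2] and its vector extension [3]. The case $0<a_i<1$, which we call a *weak cross link*, is the difficult one. Costa proved the concavity of entropy power [4] and applied it to this case in [5].

Later results include the remaining corner point of the scalar region [6], and approximations within a gap that depends on the number of antennas [7], [8]. There were also reasons to expect an exact description by Gaussian inputs. Such a description exists for the vector broadcast channel [9]. Moreover, correlating Gaussian inputs over time does not enlarge the scalar Han–Kobayashi region [10].

Payaró and Palomar [11] extended Costa's inequality to $Y=\Lambda^{1/2}X+W$, where $\Lambda=\operatorname{diag}(\lambda)$ and $X$ is arbitrary. With $\Phi=\operatorname{Cov}(X\mid Y)$, they used the first of the following identities, taken from [12], and proved the second:

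$$\frac{\partial I(X;Y)}{\partial\lambda_i}=\frac12\,\mathsf E\,\Phi_{ii},\qquad \frac{\partial^2 I(X;Y)}{\partial\lambda_i\,\partial\lambda_j}=-\frac12\,\mathsf E\,\Phi_{ij}^2. \tag{2}$$

### B. Computability of capacity

Capacity is known to be uncomputable for channels with memory [13]. Recently, noncomputable capacities were obtained for memoryless Gaussian networks that carry one message from a source to a destination [14]. That paper also reviews uncomputability results for discrete memoryless relay and interference channels, including results of Peng.

Nonlocal games have been used to prove hardness of capacity problems in [15], [16]. In a discrete channel, a hard instance can be written directly into the transition law. The channel (1) offers only linear maps and white noise, and it has no relays.

### C. Aim of the paper

We ask whether the vector form of Costa's channel has a capacity formula that can be evaluated. Theorem 3 gives a negative answer whenever there is a weak cross link and $k$ is at least an absolute constant $k_0$. To our knowledge, this is the first such result for a two-user Gaussian interference channel. For $k\ge k_0$, the cross gains at which the region is computable are exactly those covered by the classical results.

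The statement concerns algorithms that take the channel parameters as input. We do not exhibit an individual channel whose capacity is a noncomputable number.

The proof has two parts. First, we use (2) to show that, for suitable low powers and unequal weights, no code asymptotically outperforms a division of the space-time signal space into two orthogonal subspaces. This is a second-order statement in the spirit of the wideband analysis of [17]. Second, we show that the value of the best division is uncomputable, using the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [18].

## II. Mathematical preliminaries

We first treat the matrix problem to which the channel will be reduced, and then collect the facts needed from estimation theory.

Matrix inequalities refer to the positive semidefinite order. A projection is a symmetric idempotent matrix, and $\Pi^\perp=I-\Pi$. For matrices acting on $\mathbb R^n$ or on $\mathbb R^k\otimes\mathbb R^n$ we write

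$$\tau(M)=\tfrac1n\operatorname{tr}M,\qquad \langle M,M'\rangle=\tau(M^TM'),\qquad \|M\|^2=\langle M,M\rangle .$$

The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. A $k\times k$ matrix $B$ acts on $\mathbb R^k\otimes\mathbb R^n$ as $B\otimes I_n$. Constants in $O(\cdot)$ can be computed from the fixed data of the statement and never depend on $n$.

A function of rational arguments is *computable* if an algorithm evaluates it to any requested accuracy.

**Lemma 1.** *Let $C_1,C_2\ge0$, and let $C_+,C_-$ be the positive and negative parts of $C_1-C_2$. Then*

$$\|C_1-C_+\|^2=\|C_2-C_-\|^2\le\tau(C_1C_2).$$

*Proof.* Put $Z=C_1-C_+=C_2-C_-$. Since $C_+C_-=0$,

$$\tau(C_1C_2)=\|Z\|^2+\tau(ZC_-)+\tau(ZC_+)=\|Z\|^2+\tau(C_1C_-)+\tau(C_2C_+).$$

The last two terms are nonnegative. ∎

For $w\in\mathbb R^k$ and coefficients $c_{ij}=c_{ji}\ge0$, define

$$\beta(c,w)=\sup\Big\{\sum_i w_i\tau(p_i)-\sum_{i<j}c_{ij}\tau(p_ip_j)\Big\}, \tag{3}$$

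where the supremum is over all $n$ and all projections $p_1,\dots,p_k$ on $\mathbb R^n$.

**Proposition 2.** *There is an absolute constant $k_0$ such that, for every fixed $k\ge k_0$, the function $\beta$ is not computable.*

*Proof.* See Appendix A. ∎

For positive definite $k\times k$ matrices $B_1,B_2$, define

$$\Omega(B_1,B_2)=\sup\big\{\|\Pi B_1\Pi\|^2+\|\Pi^\perp B_2\Pi^\perp\|^2\big\}, \tag{4}$$

where the supremum is over all $n$ and all projections $\Pi$ on $\mathbb R^k\otimes\mathbb R^n$. Although (4) involves only one projection, it contains the problem (3).

**Lemma 3.** *Let $A=\operatorname{diag}(1,\dots,k)$. Given $c$, $w$ and $\eta>0$, let $G$ be the symmetric matrix with entries*

$$G_{ij}=\eta g_{ij},\quad g_{ij}=\frac{|i-j|}{4}\sqrt{\frac{c_{ij}}{ij}}\quad(i\ne j),\qquad G_{ii}=\frac{\eta^2}{4i}\Big(w_i-\frac12\sum_{j\ne i}c_{ij}\Big).$$

*For $\eta\le1$ small enough that $A\pm G>0$,*

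$$\Omega(A+G,A-G)=\operatorname{tr}\big[(A-G)^2\big]+\eta^2\beta(c,w)+O(\eta^3).$$

*Proof.* See Appendix B. ∎

**Corollary 4.** *For every fixed $k\ge k_0$, the function $\Omega$ is not computable.*

*Proof.* On bounded sets, $\Omega$ is Lipschitz with a computable constant. An algorithm for rational arguments would therefore also evaluate $\Omega(A+G,A-G)$. By Lemma 3 it would give $\beta(c,w)$ with error $O(\eta)$, contradicting Proposition 2. ∎

We now turn to estimation. Let $V$ be a bounded random vector. For $S\ge0$, put $\xi(S)=SV+N$, where $N\sim\mathcal N(0,S)$ is independent of $V$, and define

$$F(S)=I(V;\xi(S)),\qquad \Phi(S)=\operatorname{Cov}(V\mid\xi(S)).$$

If $L^TL=S$, then $L^T(LV+W)$ has the form $\xi(S)$ and is a sufficient statistic. Thus $F(S)=I(V;LV+W)$. The function $F$ is continuous for $S\ge0$ and smooth for $S>0$.

Along a chain $S_1\le S_2\le\cdots$, we realize the noises with independent increments. Let $\mathcal F_j$ be generated by the first $j$ observations. The posterior of $V$ given $\mathcal F_j$ then depends only on $\xi(S_j)$. The law of total covariance gives

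$$\Phi(S_j)\ge\mathsf E[\Phi(S_l)\mid\mathcal F_j],\qquad j\le l. \tag{5}$$

The following matrix form of (2) is known; see [19], [20].

**Lemma 5.** *At $S>0$, the derivatives of $F$ in symmetric directions $\Delta,\Delta'$ are*

$$DF[\Delta]=\tfrac12\mathsf E\operatorname{tr}(\Delta\Phi),\qquad D^2F[\Delta,\Delta']=-\tfrac12\mathsf E\operatorname{tr}(\Delta\Phi\Delta'\Phi).$$

*In particular, $F$ is concave.*

*Proof.* Write $S=L^TL$ and $\Delta=L^T\Lambda L$ with $\Lambda$ diagonal. Then $F(S+r\Delta)$ is the mutual information of the diagonal channel $(I+r\Lambda)^{1/2}$ with input $LV$. At $r=0$ the conditional covariance of this input is $L\Phi L^T$. Hence (2) gives both formulas when $\Delta'=\Delta$, and polarization gives the general case. Finally, $\operatorname{tr}(\Delta\Phi\Delta\Phi)=\|\Phi^{1/2}\Delta\Phi^{1/2}\|_F^2\ge0$. ∎

Now let $V=(V_1,V_2)$, where $V_1$ and $V_2$ are independent and have the same dimension. Denote by $I_i(s)$ and $\Phi_i(s)$ the mutual information and the conditional covariance for the channel $\sqrt s\,V_i+W$. For $u,v\ge0$ and $t^2\le uv$, put

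$$S(u,t,v)=\begin{pmatrix}uI&tI\\ tI&vI\end{pmatrix},\qquad J(u,t,v)=I_1(u)+I_2(v)-F(S(u,t,v)).$$

From here on, $\Phi_{ij}$ denotes a block of $\Phi(S(u,t,v))$.

**Lemma 6.** *The function $J$ has the following properties.*

1. *$I(V_2;\xi(S(u,t,v)))=I_2(v)-J(u,t,v)$.*
2. *$J\ge0$, with equality when $t=0$.*
3. *$J$ is nonincreasing in $u$ and in $v$, and nondecreasing in $t\ge0$.*
4. *For $t^2<uv$,*
$$\partial_t^2J+2\,\partial_u\partial_vJ\ge\mathsf E\operatorname{tr}(\Phi_{11}\Phi_{22}). \tag{6}$$

*Proof.* We have $I(V_1;\xi\mid V_2)=I_1(u)$ and $I(V_2;\xi\mid V_1)=I_2(v)$. The chain rule and independence give item 1 and the identity $J=I(V_1;V_2\mid\xi)$, which implies item 2.

Increasing $u$ adds an observation, so $J$ cannot increase, by item 1. The same holds for $v$ by symmetry. By Lemma 5, $J$ is convex in $t$. Together with item 2, this completes item 3.

Lemma 5 also gives

$$\partial_t^2J=\mathsf E\operatorname{tr}(\Phi_{11}\Phi_{22})+\mathsf E\operatorname{tr}(\Phi_{12}^2),\qquad 2\,\partial_u\partial_vJ=\mathsf E\|\Phi_{12}\|_F^2 .$$

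Since $|\operatorname{tr}(\Phi_{12}^2)|\le\|\Phi_{12}\|_F^2$, inequality (6) follows. ∎

## III. Main result of the paper

We begin with an inequality for arbitrary independent signals. We then use it to determine a low-power limit of the capacity region, from which the main theorem follows.

### A. Warm up: An orthogonality inequality

In unit noise, a signal with covariance $\Sigma$ carries at most $\frac12\operatorname{tr}\Sigma$ nats. The next theorem describes two signals in terms of how much they lose relative to this bound.

**Theorem 1.** *Let $0<a<1$ and $0<\theta\le\frac18\min\{a,1-a\}$. Let $V_1,V_2$ be independent bounded random vectors of the same dimension, with covariances $\Sigma_1,\Sigma_2$. Put*

$$\delta_1=\tfrac12\operatorname{tr}\Sigma_1-I(V_1;V_1+W),\qquad \delta_2=\tfrac12\operatorname{tr}\Sigma_2-I(V_2;\sqrt a\,V_1+V_2+W).$$

*Then there are matrices $0\le E_i\le\Sigma_i$ such that*

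$$\operatorname{tr}(\Sigma_i-E_i)\le2\delta_i/\theta, \tag{7}$$

$$(1-4\theta^2)\|E_i\|_F^2\le4\delta_i, \tag{8}$$

$$\operatorname{tr}(E_1E_2)\le\theta\sqrt{\delta_1\delta_2}+4\theta^{-8}\delta_2. \tag{9}$$

When $\delta_2$ is much smaller than $\delta_1$, (9) says that $E_1$ and $E_2$ are nearly orthogonal on the scale set by (8).

*Proof.* Put $d_i(s)=\frac s2\operatorname{tr}\Sigma_i-I_i(s)$. By Lemma 5,

$$d_i'(s)=\tfrac12\operatorname{tr}\big(\Sigma_i-\mathsf E\Phi_i(s)\big),\qquad d_i''(s)=\tfrac12\mathsf E\|\Phi_i(s)\|_F^2,$$

and $d_i(0)=d_i'(0)=0$. Set $h=\theta^4$ and $b=a+4\theta$.

*Step 1: The two losses.* The observation $\sqrt aV_1+V_2+W$ corresponds to $S(a,\sqrt a,1)$. By Lemma 6,

$$\delta_1=d_1(1),\qquad \delta_2=d_2(1)+J(a,\sqrt a,1).$$

In particular, $d_i(1)\le\delta_i$. On $[a,1]$, the function $v\mapsto d_2(v)+J(a,h,v)$ has derivative $\frac12\operatorname{tr}(\Sigma_2-\mathsf E\Phi_{22})\ge0$. Hence

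$$J(a,h,a)\le d_2(1)+J(a,h,1)\le\delta_2 .$$

The monotonicity in Lemma 6 now gives

$$J(u,t,v)\le\delta_2\qquad\text{for }u,v\ge a,\quad 0\le t\le h. \tag{10}$$

*Step 2: Choice of $E_i$.* Let $s_i$ minimize $d_i''$ on $[1-2\theta,1-\theta]$. Put $Z_i=\Phi_i(s_i)$ and $E_i=\mathsf EZ_i$. From

$$\delta_i\ge d_i(1)=\int_0^1(1-s)\,d_i''(s)\,ds \tag{11}$$

we obtain $\delta_i\ge\theta^2d_i''(s_i)$, that is,

$$\mathsf E\|Z_i\|_F^2\le2\delta_i/\theta^2. \tag{12}$$

Convexity gives $\delta_i\ge(1-s_i)d_i'(s_i)$, which proves (7).

For $s\le s_i$, inequality (5) gives $\mathsf E\Phi_i(s)\ge E_i\ge0$. Therefore $d_i''(s)\ge\frac12\|E_i\|_F^2$. Restricting the integral in (11) to $[0,1-2\theta]$ proves (8).

*Step 3: The two conditional covariances are nearly uncorrelated.* Fix $u,v\in[a,b]$ and $t\in[0,h]$. Since $h<a$ and $b+h\le s_i$, we have the chain

$$S(u-h,0,v-h)\le S(u,t,v)\le S(u+h,0,v+h)\le S(s_1,0,s_2).$$

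At the last member of the chain, the diagonal blocks of $\Phi$ are $Z_1$ and $Z_2$. Let $Z_i^-,Z_i^0,Z_i^+$ be the conditional expectations of $Z_i$ at the first three members.

By (5), $\Phi_{ii}\ge Z_i^0\ge0$. Using this and the orthogonality of martingale increments,

$$\mathsf E\operatorname{tr}(\Phi_{11}\Phi_{22})\ge\mathsf E\operatorname{tr}(Z_1^0Z_2^0)=\mathsf E\operatorname{tr}(Z_1^-Z_2^-)+\mathsf E\operatorname{tr}\big[(Z_1^0-Z_1^-)(Z_2^0-Z_2^-)\big]. \tag{13}$$

At the three diagonal members of the chain, the observations split into two independent single-user channels. Thus $Z_1^-$ and $Z_2^-$ are independent, and the first term on the right of (13) equals $\operatorname{tr}(E_1E_2)$.

For $s\le s_i$, let $\nu_i(s)$ be the mean squared Frobenius norm of the conditional expectation of $Z_i$, given the single-user observation of $V_i$ at level $s$. By (12), $0\le\nu_i\le2\delta_i/\theta^2$. The same splitting gives $\mathsf E\|Z_1^\pm\|_F^2=\nu_1(u\pm h)$, and so

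$$\mathsf E\|Z_1^0-Z_1^-\|_F^2\le\mathsf E\|Z_1^+-Z_1^-\|_F^2=\nu_1(u+h)-\nu_1(u-h).$$

The average of the last expression over $u\in[a,b]$ is at most

$$\frac{2h}{b-a}\cdot\frac{2\delta_1}{\theta^2}=\theta\delta_1 .$$

The same argument applies to the second user. The Cauchy–Schwarz inequality in (13) therefore yields, for every $t\in[0,h]$,

$$\frac1{(b-a)^2}\int_a^b\!\!\int_a^b\mathsf E\operatorname{tr}(\Phi_{11}\Phi_{22})\,du\,dv\ge\operatorname{tr}(E_1E_2)-\theta\sqrt{\delta_1\delta_2}. \tag{14}$$

*Step 4: Integration of (6).* Since $J\ge0$ vanishes at $t=0$, so does $\partial_tJ$. By (10),

$$\int_0^h(h-t)\,\partial_t^2J\,dt=J(u,h,v)\le\delta_2 .$$

By Lemma 6 and (10) we also have

$$\int_a^b\!\!\int_a^b\partial_u\partial_vJ\,du\,dv=J(a,t,a)-J(b,t,a)-\big[J(a,t,b)-J(b,t,b)\big]\le\delta_2 .$$

Multiply (6) by $h-t$, integrate over $t\in[0,h]$, and average over $(u,v)\in[a,b]^2$. With (14), this gives

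$$\frac{h^2}{2}\Big[\operatorname{tr}(E_1E_2)-\theta\sqrt{\delta_1\delta_2}\Big]\le\delta_2+\frac{h^2}{(b-a)^2}\,\delta_2\le2\delta_2 ,$$

which is (9). ∎

### B. The capacity region at low and unequal powers

We charge each user half a nat per unit of power. When the channel matrices are close to the identity, only low powers are then profitable.

**Theorem 2.** *Let $0<a_1<1$ and $a_2\ge0$, and let $B_1,B_2$ be positive definite $k\times k$ matrices. For*

$$0<\theta\le\tfrac18\min\{a_1,\ 1-a_1,\ \|B_1\|_{\rm op}^{-1},\ \|B_2\|_{\rm op}^{-1}\},$$

*put $\epsilon_1=\theta^9$, $\epsilon_2=\theta^{18}$ and $H_i=I+\frac12\epsilon_iB_i$. Define*

$$\Gamma(\theta)=\sup\sum_{i=1}^2\frac4{\epsilon_i^2}\Big(R_i-\frac{P_i}2\Big), \tag{15}$$

*where the supremum is over all powers $P_1,P_2\ge0$ and all $(R_1,R_2)$ in the corresponding capacity region of (1). Then*

$$\Gamma(\theta)=\Omega(B_1,B_2)+O(\sqrt\theta).$$

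*Proof.* We use the elementary bounds

$$I-\epsilon_iB_i\le H_i^{-2}\le I-\epsilon_iB_i+\epsilon_i^2B_i^2. \tag{16}$$

*Achievability.* Fix a projection $\Pi$ on $\mathbb R^k\otimes\mathbb R^n$, and put $C_1=\Pi B_1\Pi$ and $C_2=\Pi^\perp B_2\Pi^\perp$. Treat $n$ channel uses as one letter. Let user $i$ use a Gaussian codebook for which $H_iX_i$ has covariance $\epsilon_iC_i$.

Receiver 1 applies $\Pi$ and receiver 2 applies $\Pi^\perp$, which removes all interference. The resulting rates and powers satisfy

$$R_i=\tfrac12\tau\big(\log(I+\epsilon_iC_i)\big)\ge\tfrac12\epsilon_i\tau(C_i)-\tfrac14\epsilon_i^2\|C_i\|^2,$$

$$P_i=\epsilon_i\tau(H_i^{-2}C_i)\le\epsilon_i\tau(C_i)-\epsilon_i^2\tau(B_iC_i)+O(\epsilon_i^3).$$

Since $\tau(B_iC_i)=\|C_i\|^2$, the sum in (15) is at least $\|C_1\|^2+\|C_2\|^2-O(\epsilon_1)$. Taking the supremum over $n$ and $\Pi$ gives the lower bound.

*Converse.* Consider any sequence of codes achieving $(R_1,R_2)$ with powers $P_1,P_2$. At blocklength $n$, let $V_i=H_iX_i\in\mathbb R^k\otimes\mathbb R^n$, where $X_i$ is a uniformly chosen codeword.

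Apply Theorem 1 with $a=a_1$, and put

$$C_i=\frac{E_i}{\epsilon_i},\qquad z_i=\frac{4\delta_i}{n\epsilon_i^2}.$$

Since $\epsilon_2/\epsilon_1=\theta^9$, inequalities (8) and (9) become

$$(1-4\theta^2)\|C_i\|^2\le z_i,\qquad \tau(C_1C_2)\le\tfrac\theta4\sqrt{z_1z_2}+\theta z_2. \tag{17}$$

By independence, $I(V_1;Y_1)\le I(V_1;V_1+W_1)$. Fano's inequality therefore gives, for both users,

$$R_i\le\tfrac12\tau(\Sigma_i)-\delta_i/n+o(1)\qquad(n\to\infty).$$

By (16), the power constraint implies $P_i\ge\tau(\Sigma_i)-\epsilon_i\tau(B_i\Sigma_i)$. Combining these two bounds with (7), and using $\|B_i\|_{\rm op}\,\epsilon_i/\theta\le\theta$, we obtain

$$\sum_i\frac4{\epsilon_i^2}\Big(R_i-\frac{P_i}2\Big)\le\Xi+o(1),\qquad \Xi=\sum_i\big[2\tau(B_iC_i)-(1-\theta)z_i\big].$$

It remains to show that $\Xi\le\Omega+O(\sqrt\theta)$. This is clear if $\Xi\le0$, so assume $\Xi>0$. By (17), $\tau(B_iC_i)=O(\sqrt{z_i})$, which forces $z_1+z_2=O(1)$. Using (17) again,

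$$\|C_i\|=O(1),\qquad \tau(C_1C_2)=O(\theta),\qquad \Xi\le\sum_i\big[2\tau(B_iC_i)-\|C_i\|^2\big]+O(\theta).$$

By Lemma 1, replacing $C_1,C_2$ with $C_+,C_-$ changes the last sum by $O(\sqrt\theta)$. Let $\Pi$ be the projection onto the range of $C_+$. Completing the square gives

$$2\tau(B_1C_+)-\|C_+\|^2\le\|\Pi B_1\Pi\|^2,\qquad 2\tau(B_2C_-)-\|C_-\|^2\le\|\Pi^\perp B_2\Pi^\perp\|^2 .$$

The two right-hand sides add up to at most $\Omega(B_1,B_2)$. ∎

### C. Uncomputability of the capacity region

**Theorem 3.** *Fix rational cross gains $a_1,a_2\ge0$. Regard $C_\mu$ as a function of the rational parameters $H_1,H_2,P_1,P_2,\mu$.*

1. *If at least one of $a_1,a_2$ lies in $(0,1)$, then $C_\mu$ is not computable for any fixed $k\ge k_0$. If $k$ is also part of the input, no algorithm approximates $C_\mu$ to within any fixed additive constant.*
2. *If neither $a_1$ nor $a_2$ lies in $(0,1)$, then $C_\mu$ is computable, even when $k$ is part of the input.*

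*Proof.* For item 1, assume by symmetry that $0<a_1<1$. Suppose that $C_\mu$ is computable for some $k\ge k_0$. Take rational $B_1,B_2,\theta$ as in Theorem 2. We show that $\Gamma(\theta)$ can then be computed.

For fixed rational powers, the maximum in (15) equals

$$4(\epsilon_1^{-2}+\epsilon_2^{-2})\,C_\mu-2\sum_i\epsilon_i^{-2}P_i,\qquad \mu=\frac{\epsilon_1^{-2}}{\epsilon_1^{-2}+\epsilon_2^{-2}}.$$

Since $\|H_i\|_{\rm op}^2\le2$, we have $R_i\le\frac k2\log(1+2P_i/k)$. This is at most $P_i/2$ when $P_i\ge2k$. Silencing such a user does not decrease the sum in (15), so we may restrict the powers to $[0,2k]^2$.

The capacity region grows with the powers. Rounding them up to a grid of mesh $\rho$ therefore loses at most $2\rho(\epsilon_1^{-2}+\epsilon_2^{-2})$. Hence finitely many evaluations of $C_\mu$ determine $\Gamma(\theta)$ to any accuracy. By Theorem 2, choosing $\theta$ small now computes $\Omega(B_1,B_2)$, contrary to Corollary 4.

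Next, the channel with matrices $H_i\otimes I_L$ and powers $LP_i$ consists of $L$ uses of the original channel. Its weighted sum capacity is $LC_\mu$. An algorithm with fixed additive error, applied with large $L$, would thus compute $C_\mu$ to any accuracy.

Item 2 is the classical strong-interference argument [1]–[3]. If $a_i\ge1$, then receiver $j\ne i$ can decode its own message, simulate the output of receiver $i$, and decode message $i$ as well. The region is therefore a compound multiple-access region. With $M_i=H_iK_iH_i^T$, it is the union, over $K_i\ge0$ with $\operatorname{tr}K_i\le P_i$, of the rate pairs satisfying

$$R_i\le\tfrac12\log\det(I+M_i)\quad(i=1,2),$$

$$R_1+R_2\le\tfrac12\log\det(I+M_j+a_iM_i)\quad(a_i\ge1,\ j\ne i).$$

These bounds are explicit Lipschitz functions on a compact set, so a grid search computes $C_\mu$. ∎

**Remark 7.** With a weak cross link and $k\ge k_0$, no inner or outer bound that an algorithm can evaluate is tight for all channels (1). In particular, the Han–Kobayashi region with Gaussian inputs is not always the capacity region, even when it is applied to blocks of any fixed length.

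## IV. Conclusion

For the channel (1) with $k\ge k_0$ antennas, we have shown that the capacity region is computable exactly when there is no weak cross link. The hard instances have channel matrices arbitrarily close to the identity, and Gaussian codebooks are asymptotically optimal for them. What cannot be computed is the value of the best division of space and time between the two users.

We have not tried to minimize $k_0$. Our argument leaves open the scalar channel, the unweighted sum capacity, and the existence of a single channel (1) with rational parameters and a noncomputable capacity region.

## Appendix A: Proof of Proposition 2

Here $\tau$ is the normalized trace, whatever the size of the matrices. A *symmetry* is an operator $2f-I$, where $f$ is a projection.

The games of [18] grow with the Turing machine, so we must encode them with a fixed number of projections. Exact membership in correlation sets of fixed size is known to be undecidable [21], but that does not rule out approximation.

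### 1) From machines to packings

We use the following theorem of Ji, Natarajan, Vidick, Wright and Yuen [18]. There is an algorithm that maps each Turing machine to a finite two-player game with these properties:

- If the machine halts, some finite-dimensional synchronous strategy wins with probability 1.
- Otherwise, no finite-dimensional entangled strategy wins with probability above $1/2$.

By [22], the answer probabilities of a finite-dimensional synchronous strategy are the values of a tracial state on products of projective measurement operators in a finite-dimensional algebra. For a perfect strategy we may pass to one simple summand. We may also write complex matrices as real ones of twice the size.

Following [23], form a graph whose vertices $0,\dots,m-1$ are the triples (player, question, answer). Join different answers of one player to the same question. Also join each pair of answers of the two players that is rejected on a question pair of positive probability. Let $Q$ be the number of pairs (player, question).

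Call projections $p_0,\dots,p_{m-1}$ a *packing* if

$$p_ip_j=0\ \text{ for every edge }ij,\qquad \sum_i\tau(p_i)=Q .$$

If the machine halts, there is a packing by real matrices.

Conversely, suppose there is a packing in a tracial ultraproduct of matrix algebras. The projections belonging to each of the $Q$ pairs are mutually orthogonal, so the trace condition forces them to sum to $I$. Finite projective measurements lift from the ultraproduct to its factors. Use the lifts on a maximally entangled state, with transposes for the second player. The winning probabilities approach 1, so the machine halts.

### 2) Storing the graph in a number

Put $M=m(m+1)$. Identify $l\in\mathbb Z_M$ with the pair $(i,j)=(l\bmod m,\ l\bmod(m+1))$. Let $\gamma_l=2$ if $i=j$, let $\gamma_l=1$ if $ij$ is an edge, and let $\gamma_l=0$ otherwise. Define

$$x_l=6\sum_{r\ge0}\gamma_{l+r}\,13^{-r-1}.$$

These are rational numbers in $[0,1]$, and

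$$x_{l+1}=13x_l-6\gamma_l. \tag{18}$$

They are distinct, because the value $\gamma_l=2$ occupies just one run in each period, namely $l=0,\dots,m-1$.

We also need the following fact, a case of [24]. If $x\in[0,1]$, $L$ is even and $Lx$ is an integer, then $(2+x)I_L$ is a sum of five real projections.

To see this, let $y_r$ be the fractional part of $rx$, for $r\in\mathbb Z_L$. The numbers $x-y_r+y_{r-1}$ lie in $\{0,1\}$ and form the diagonal of one projection. Each matrix $\operatorname{diag}(1+y_r,1-y_r)$ is a sum of two rank-one projections. Place it on the coordinates $r,r+1$. The odd values of $r$ give two further projections, and the even values give the last two.

### 3) A system of fixed size

The unknowns are projections $e,p,q,b,b',r_1,\dots,r_5$ and symmetries $\sigma_1,\dots,\sigma_4$. Put

$$D=r_1+\dots+r_5-2I,\quad U_1=\sigma_1\sigma_2,\quad U_2=\sigma_3\sigma_4,\quad U=U_1U_2,\quad e'=U_1eU_1^{-1}.$$

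Consider the following conditions.

- (a) $\sigma_1,\sigma_2$ commute with $\sigma_3,\sigma_4,q$, and $p$ commutes with $\sigma_3,\sigma_4$.
- (b) $e,e',p,q,b,b'$ commute with $r_1,\dots,r_5$. Also, $b,b'$ commute with each other and with $p,q$.
- (c) $U^{-1}DU=13D-6(b+2b')$, $\ De=x_0e$, and $De'=x_{m+1}e'$.
- (d) $(bp)(bq)=0$ and $b'p=b'q$.
- (e) $\tau(e)=1/M$ and $\tau(p)=Q/m$.

The machine enters only through the four rational numbers in (c) and (e).

*If the machine halts, the system has a real matrix solution.* Take a packing on $\mathbb R^n$ and set $p_m=0$. Work on $\mathbb R^M\otimes\mathbb R^n\otimes\mathbb R^L$, where $L$ is an even common denominator of the $x_l$.

Let $\sigma_1,\sigma_2$ act on the label $(i,j)$ by $i\mapsto1-i$ and $i\mapsto-i$, and let $\sigma_3,\sigma_4$ act in the same way on $j$. Then $U$ sends $l$ to $l+1$, and $U_1$ sends $l$ to $l+m+1$. Let $e$, $b$ and $b'$ select the labels with $l=0$, $\gamma_l=1$ and $\gamma_l=2$, respectively.

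On the block with label $l=(i,j)$, put $p=p_i\otimes I_L$ and $q=p_j\otimes I_L$. On that block, let $r_1,\dots,r_5$ act on $\mathbb R^L$ with sum $(2+x_l)I_L$. Conditions (a)–(e) follow from (18) and the definition of a packing.

*If the system has a solution in a tracial ultraproduct of matrix algebras, the machine halts.* Let $\pi_l$ be the spectral projection of $D$ at $x_l$. The operator $b+2b'$ commutes with $D$ and has integer spectrum. On the range of $\pi_l$, condition (c) and (18) give

$$U^{-1}DU=x_{l+1}I+6(\gamma_lI-b-2b').$$

Since $-2I\le D\le3I$ and $x_{l+1}\in[0,1]$, the last term must vanish there. Thus

$$(b+2b')\pi_l=\gamma_l\pi_l,\qquad U\pi_lU^{-1}\le\pi_{l+1}.$$

Going around the cycle shows that all $\pi_l$ have the same trace, so the last inequality is an equality. The $\pi_l$ are mutually orthogonal, while $e\le\pi_0$ and $\tau(e)=1/M$. Hence $e=\pi_0$ and $\sum_l\pi_l=I$. Likewise, $e'=\pi_{m+1}$.

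Since $U_1$ commutes with $U$, it follows that $U_1^iU_2^j$ conjugates $e$ to $\pi_{(i,j)}$. By (a), conjugating the projections $p\pi_{(i,j)}$ and $q\pi_{(i,j)}$ back by this operator gives

$$p_i=U_1^{-i}pU_1^{i}\,e,\qquad q_j=U_2^{-j}qU_2^{j}\,e .$$

These are projections below $e$. Condition (d) gives $p_i=q_i$, and $p_iq_j=0$ on every edge. Finally, $\tau(p)=(m+1)\sum_i\tau(p_i)$, so (e) gives $\sum_i\tau(p_i)/\tau(e)=Q$.

We have found a packing in the corner cut out by $e$. This corner is again a tracial ultraproduct of matrix algebras, so the machine halts.

### 4) Reduction to linear relations

Conditions (a)–(d) are built from linear relations, commutations, products of commuting projections, and conjugations by symmetries. We name every intermediate product or conjugate by a new projection. We then remove the nonlinear operations as follows.

*Commutation and products.* Projections $f,g$ commute and have product $f_0$ if and only if $f_0$ is one of four projections $f_0,\dots,f_3$ satisfying

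$$f_0+f_1+f_2+f_3=I,\qquad f=f_0+f_1,\qquad g=f_0+f_2.$$

This holds because projections that sum to $I$ are mutually orthogonal.

*Conjugation.* We use a doubling device like the one in [25]. Introduce symmetries $\chi,\zeta$ that commute with the original unknowns and with their named products and conjugates. Require $(3\chi+4\zeta)/5$ to equal a further symmetry, which is equivalent to $\chi\zeta=-\zeta\chi$. Any matrix solution admits such a pair after tensoring with $\mathbb R^2$.

Put $z=(I+\zeta)/2$, so that $\chi z\chi=I-z$. Then $\sigma f\sigma=g$ holds if and only if the symmetry $\sigma\chi$ commutes with the projection $fz+g(I-z)$. This condition involves only commutations and commuting products, which we have already made linear.

Finally, add an unknown $f'$ and the relation $f+f'=I$ for every unknown $f$. Substituting $f'-I$ for $-f$ removes negative coefficients. Conditions (a)–(d) have now become relations

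$$L_s:=\sum_{i=1}^{k_0}\lambda_{si}f_i-\lambda_sI=0,\qquad \lambda_{si}\ge0,$$

among $k_0$ projections. The rational coefficients can be computed from the machine, and $k_0$ does not depend on the machine. Larger values of $k$ are obtained by adding unused projections.

### 5) Completion of the proof

Let $\mathcal K\subset\mathbb R^3$ be the closure of the set of triples

$$\Big(\sum_s\tau(L_s^2),\ \ \tau(e)-\frac1M,\ \ \tau(p)-\frac Qm\Big)$$

obtained from real projections of all sizes. This set is compact, and direct sums show that it is convex.

If the machine halts, then $0\in\mathcal K$. Conversely, a sequence of triples tending to $0$ gives an exact solution in an ultraproduct, so $0\in\mathcal K$ implies halting.

The first coordinate is nonnegative on $\mathcal K$. By separation, the machine therefore runs forever if and only if there are rational $y_2,y_3$ with

$$\min_{\kappa\in\mathcal K}\ (\kappa_1+y_2\kappa_2+y_3\kappa_3)>0. \tag{19}$$

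Expand the squares, using $f_i^2=f_i$ and $\lambda_{si}\ge0$. The left side of (19) becomes a known rational constant minus $\beta(c,w)$, with known rational $w$ and $c\ge0$.

If $\beta$ were computable, a search over $y_2$, $y_3$ and the accuracy would recognize exactly the machines that run forever. This is impossible. ∎

## Appendix B: Proof of Lemma 3

For a symmetric matrix $B$ we have $\|\Pi B\Pi\|^2=\tau(B^2\Pi)-\frac12\|[B,\Pi]\|^2$. With $B_1=A+G$ and $B_2=A-G$, the objective in (4) therefore equals $\operatorname{tr}[(A-G)^2]+\Psi(\Pi)$, where

$$\Psi(\Pi)=2\tau\big((AG+GA)\Pi\big)-\|[A,\Pi]\|^2-\|[G,\Pi]\|^2. \tag{20}$$

Write $\Pi_{ij}$ for the $n\times n$ blocks of $\Pi$.

*Expansion near a block-diagonal projection.* Suppose that $\|\Pi-\Pi_0\|=O(\eta)$, where $\Pi_0=\operatorname{diag}(p_1,\dots,p_k)$ is a projection. For $i\ne j$, the identity $\Pi^2=\Pi$ gives

$$\Pi_{ij}=p_i\Pi_{ij}+\Pi_{ij}p_j+\big[(\Pi-\Pi_0)^2\big]_{ij}.$$

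The last term has normalized trace norm $O(\eta^2)$. Multiplying on the left and right shows that the same is true of $p_i\Pi_{ij}p_j$ and $p_i^\perp\Pi_{ij}p_j^\perp$. Hence, with $T_{ij}=p_ip_j^\perp+p_i^\perp p_j$,

$$\tau(\Pi_{ij})=\langle T_{ij},\Pi_{ij}\rangle+O(\eta^2).$$

We also have

$$\|T_{ij}\|^2=\|p_i-p_j\|^2=\tau(p_i)+\tau(p_j)-2\tau(p_ip_j). \tag{21}$$

The three terms of (20) are consequently

$$2\tau\big((AG+GA)\Pi\big)=4\eta\sum_{i<j}(i+j)g_{ij}\langle T_{ij},\Pi_{ij}\rangle+\sum_i4iG_{ii}\tau(p_i)+O(\eta^3),$$

$$\|[A,\Pi]\|^2=2\sum_{i<j}(i-j)^2\|\Pi_{ij}\|^2,$$

$$\|[G,\Pi]\|^2=2\eta^2\sum_{i<j}g_{ij}^2\|T_{ij}\|^2+O(\eta^3).$$

Put $\alpha_{ij}=(i+j)g_{ij}/(i-j)^2$ and complete the square in $\Pi_{ij}$. The remaining coefficient of $\eta^2\|T_{ij}\|^2$ is

$$2g_{ij}^2\Big(\frac{(i+j)^2}{(i-j)^2}-1\Big)=\frac{c_{ij}}2 .$$

Using (21) and the definition of $G_{ii}$, we arrive at

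$$\Psi(\Pi)=\eta^2\Big[\sum_iw_i\tau(p_i)-\sum_{i<j}c_{ij}\tau(p_ip_j)\Big]-2\sum_{i<j}(i-j)^2\big\|\Pi_{ij}-\eta\alpha_{ij}T_{ij}\big\|^2+O(\eta^3). \tag{22}$$

*Upper bound.* Since $\Psi(0)=0$, it suffices to consider $\Psi(\Pi)\ge0$. Put $\omega^2=\sum_{i\ne j}\|\Pi_{ij}\|^2$. By (20), $\Psi(\Pi)\le O(\eta\omega+\eta^2)-\omega^2$, so $\omega=O(\eta)$.

Let $p_i$ be the spectral projection of $\Pi_{ii}$ for the interval $[1/2,1]$. Then

$$\|\Pi_{ii}-p_i\|^2\le\tau(\Pi_{ii}-\Pi_{ii}^2)=\sum_{j\ne i}\|\Pi_{ij}\|^2=O(\eta^2).$$

Thus (22) applies, and $\Psi(\Pi)\le\eta^2\beta(c,w)+O(\eta^3)$.

*Lower bound.* Given projections $p_1,\dots,p_k$, let $Z$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $\alpha_{ij}T_{ij}$. It satisfies $\Pi_0Z\Pi_0=\Pi_0^\perp Z\Pi_0^\perp=0$. Hence $K=[Z,\Pi_0]$ is antisymmetric, has operator norm $O(1)$, and satisfies $[K,\Pi_0]=Z$.

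For the projection

$$\Pi=e^{\eta K}\Pi_0e^{-\eta K}=\Pi_0+\eta Z+O(\eta^2),$$

the sum of squares in (22) is $O(\eta^4)$. Taking the supremum over $n$ and the $p_i$ gives $\sup\Psi\ge\eta^2\beta(c,w)-O(\eta^3)$. ∎
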